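\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vh}{\mathbf{h}}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Correlation Scaling Limit\\ of Unshaped ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Nica found a stochastic differential equation (SDE) for the rescaled correlation $q_\ell=\ell^2(1-\rho_\ell)$ of two inputs to a ReLU network at initialization, when the layer $\ell$ is proportional to the width $n$. Their derivation combines an approximate Markov chain, computer algebra, and a diffusion approximation theorem. This note gives a short proof from an exact identity.
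\begin{itemize}
\item If $\rho_\ell=\cos\theta_\ell$, then a layer adds nearly $\frac1{3\pi}$ to $1/\sin\theta_\ell$ and multiplies the result by a random factor. We solve this recursion before taking any limit, and apply the martingale central limit theorem to the logarithms of the factors.
\item The limit comes out as an explicit functional of Brownian motion. This identifies its initial value at the singular time $t=0$ as $9\pi^2/2$, and corrects one sign in the published It\^o equation.
\end{itemize}
\end{abstract}

\section{Introduction}

\citet{li2022neural} showed that the covariance of a deep and wide multilayer perceptron (MLP) follows an SDE if the activation is shaped, that is, brought closer to the identity as the network grows. With the ordinary ReLU, the correlation $\rho_\ell$ of two inputs instead collapses to $1$. \citet[Theorem 4.1]{li2024differential} described this collapse: at width $n$ and layer $\ell=\lfloor tn\rfloor$, the quantity
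\begin{equation}
q_\ell=\ell^2(1-\rho_\ell)
\end{equation}
converges to a diffusion on every time interval $[t_0,\infty)$ with $t_0>0$.

The drift of this diffusion is nonlinear, depends on time, and is singular at $t=0$. All three features come from the choice of variable. Write $\rho_\ell=\cos\theta_\ell$. Our proof consists of two observations about $1/\sin\theta_\ell$.
\begin{itemize}
\item Outside an event of vanishing probability, there is an exact formula
\[
\frac1{\sin\theta_\ell}=\sum_{k=0}^{\ell-1}m_k\,e^{S_\ell-S_k}.
\]
The $m_k$ lie between two positive constants, and the increments of $S$ have conditional mean and variance $O(1/n)$, whatever the current angle.
\item The formula forces $\theta_\ell=O(1/\ell)$ in probability. So only the values of the coefficients at angle zero matter: $m_k$ becomes $\frac1{3\pi}$, $S$ becomes a Brownian motion with drift, and the sum becomes an integral. The result is
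\[
q_{\lfloor tn\rfloor}\ \Rightarrow\ \frac{9\pi^2}{2}\left(\frac1t\int_0^t e^{(t-s)-\sqrt2(B_t-B_s)}\,ds\right)^{-2},
\]
and differentiating the right side gives the SDE.
\end{itemize}

After a review of earlier work, Section~\ref{sec:background} sets up the model and recalls the published statement, including the sign that needs correcting. Section~\ref{sec:recursion} derives the exact formula, and Section~\ref{sec:sde} takes its limit. The only limit theorem we import is the martingale central limit theorem, stated in Appendix~\ref{app:clt}.

\subsection{Related Work}

At infinite width, the correlation evolves by the arc-cosine kernel of \citet{cho2009kernel}, and \citet{hayou2019impact} showed that $1-\rho_\ell\sim9\pi^2/(2\ell^2)$. Passing to a reciprocal is the classical way to study such an iteration near a neutral fixed point \citep[Chapter 8]{debruijn1958}.

At finite width, the work closest to our one-layer computation is that of \citet{jakub2024depth}. They study $\log\sin^2\theta_\ell$ through a Gram determinant, and find a finite-width drift of $-2/n$ and a variance of $8/n$ at small angles, using explicit formulae for mixed ReLU moments. We borrow both the observable and the determinant, and recover their constants without those formulae by orthonormalizing first. Comparing each layer with the infinite-width angle map and controlling the deviations by martingales is an idea found in \citet{buchanan2021deep}. More recently, \citet{matzberger2026information} obtained $\theta_\ell\sim3\pi/\ell$ in probability for antipodal inputs when $1\ll\ell\ll n$. They also point out that $\log\sin^2\theta_\ell=-\infty$ with positive probability, which is why we truncate.

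For depth proportional to width, \citet{hanin2020products} proved log-Gaussian limits for gradient norms at a single input. The two-input SDE considered here is due to \citet{li2024differential}, and we know of no other derivation of it. Limits of random affine recursions are well known to be exponential functionals of Brownian motion \citep{dufresne1989weak}, and our last step follows that pattern. In our case the coefficients depend on the state, and this dependence has to be shown to disappear.

\section{Background on Unshaped ReLU Networks}
\label{sec:background}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Notation}&\textbf{Description}&\textbf{Notation}&\textbf{Description}\\
\midrule
$n$&Width&$\theta_\ell$&Angle at layer $\ell$\\
$\varphi$&ReLU, $\max(\cdot,0)$&$\bar\theta$&Infinite-width update of $\theta$\\
$\rho_\ell$&Correlation, $\cos\theta_\ell$&$\xi_\ell$&Logarithmic noise of one layer\\
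$q_\ell$, $Q_t$&$\ell^2(1-\rho_\ell)$ and its limit&$S_\ell$&$\xi_0+\dots+\xi_{\ell-1}$\\
\bottomrule
\end{tabular}
\caption{Notation}
\end{table}

Fix two nonzero inputs $x^1,x^2\in\bR^{n_{\mathrm{in}}}$. For $\alpha=1,2$, the hidden layers $z^\alpha_\ell\in\bR^n$ are
\begin{equation}
z_1^\alpha=\frac1{\sqrt{n_{\mathrm{in}}}}W_{\mathrm{in}}\,x^\alpha,\qquad
z_{\ell+1}^\alpha=\sqrt{\frac2n}\,W_\ell\,\varphi(z_\ell^\alpha),
\end{equation}
where $\varphi=\max(\cdot,0)$ acts entrywise and all weights are iid $N(0,1)$. Let $\theta_0$ be the angle between the inputs, let $\theta_\ell$ be the angle between $\varphi(z^1_\ell)$ and $\varphi(z^2_\ell)$, and put $\rho_\ell=\cos\theta_\ell$. One of these vectors vanishes within the first $Tn$ layers with probability at most $2Tn2^{-n}$, so any convention may be used on that event. If $\theta_0=0$, then $q_\ell\equiv0$, which solves the SDE trivially. We assume from now on that $\theta_0\in(0,\pi]$.

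For independent $g,w\sim N(0,1)$ and $\theta\in(0,\pi]$, set
\begin{equation}
\label{eq:ab}
a=\sqrt2\,\varphi(g),\qquad b=\sqrt2\,\varphi(g\cos\theta+w\sin\theta).
\end{equation}
Let $\va,\vb\in\bR^n$ have coordinates $(a_i,b_i)$ that are iid copies of $(a,b)$. The rows of a weight matrix are independent and rotation invariant, and $\varphi$ is positively homogeneous. Hence $(\theta_\ell)$ is a Markov chain, which moves from $\theta$ to the angle $\theta'$ between $\va$ and $\vb$.

We have $\E a^2=\E b^2=1$. Polar coordinates for $(g,w)$ give the formula of \citet{cho2009kernel}, which defines the infinite-width update $\bar\theta\in(0,\frac\pi2]$:
\begin{equation}
\label{eq:kernel}
\cos\bar\theta:=\E\,ab=\frac2\pi\int_{\theta-\pi/2}^{\pi/2}\cos u\,\cos(u-\theta)\,du
=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi}.
\end{equation}

\subsection{The Rescaled Correlation SDE}

Theorem 4.1 of \citet{li2024differential} states that, for every $t_0>0$, the process $(q_{\lfloor tn\rfloor})_{t\ge t_0}$ has a weak limit in the Skorohod topology, and that the limit solves an SDE. They give this SDE in two forms, the second for $r_t=\log Q_t$:
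\begin{align}
dQ_t&=2Q_t\left(\frac{1-\frac{\sqrt2}{3\pi}Q_t^{1/2}}{t}-1\right)dt+2\sqrt2\,Q_t\,dB_t,\label{eq:printed}\\
dr_t&=2\left(\frac{1-\frac{\sqrt2}{3\pi}e^{r_t/2}}{t}-1\right)dt+2\sqrt2\,dB_t.\label{eq:log}
\end{align}
The two agree if \eqref{eq:printed} is read in the Stratonovich sense, but not in the It\^o sense used in their paper. We will prove \eqref{eq:log}, the form they simulate, exactly as stated. Its It\^o equivalent is \eqref{eq:printed} with $+1$ in place of $-1$; see Remark~\ref{rm:sign}.

\section{An Exact Recursion for the Angle}
\label{sec:recursion}

The idea is to split a layer into the deterministic move $\theta\mapsto\bar\theta$ and the sampling error $\bar\theta\mapsto\theta'$. The first is nearly a translation of $1/\sin\theta$, and we record the second as a factor. Estimating this factor directly is awkward, because $\va$ and $\vb$ become parallel as $\theta\to0$. We therefore replace $b$ by its normalized component orthogonal to $a$ in $L^2$. The factor then becomes a fixed smooth function of four centered sample means, and a single Taylor expansion covers all angles.

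\subsection{Precise Results}

In the two lemmas, $C$ and the constants in $O(\cdot)$ are absolute.

\begin{lemma}[Deterministic Step]
\label{lm:step}
As $\theta\to0$, we have $\bar\theta\sim\theta$ and
\begin{equation}
m(\theta):=\frac1{\sin\bar\theta}-\frac1{\sin\theta}\longrightarrow\frac1{3\pi}.
\end{equation}
Moreover, $C^{-1}\le m\le C$ on $(0,\frac\pi2]$.
\end{lemma}

\begin{proof}
By \eqref{eq:kernel}, $\cos\bar\theta-\cos\theta=\frac1\pi\int_0^\theta u\sin u\,du$. This is positive and asymptotic to $\theta^3/(3\pi)$, so $\bar\theta<\theta$ and $\bar\theta\sim\theta$. The derivative of $(1-\rho^2)^{-1/2}$ is $\rho(1-\rho^2)^{-3/2}$, which is asymptotic to $\theta^{-3}$ for $\rho\in[\cos\theta,\cos\bar\theta]$. The mean value theorem gives the limit. Thus $m$ extends to a positive continuous function on $[0,\frac\pi2]$.
\end{proof}

\begin{lemma}[Random Factor]
\label{lm:noise}
For each $\theta\in(0,\pi]$ there are an event $G$ with $\bP(G^c)=O(n^{-2})$ and a random variable $\xi$, equal to zero off $G$, such that
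\begin{equation}
\label{eq:factor}
\theta'\in(0,\tfrac\pi2]\quad\text{and}\quad\sin\theta'=e^{-\xi}\sin\bar\theta\qquad\text{on }G,
\end{equation}
and
\begin{equation}
\label{eq:moments}
\E\,\xi=\frac{\mu(\theta)}n+O(n^{-3/2}),\qquad
\Var\xi=\frac{v(\theta)}n+O(n^{-3/2}),\qquad
\E\,\xi^4=O(n^{-2}).
\end{equation}
The functions $\mu,v$ are bounded and independent of $n$, with $\mu(\theta)\to1$ and $v(\theta)\to2$ as $\theta\to0$.
\end{lemma}

\begin{proof}
Define
\begin{equation}
h=\frac{b-a\cos\bar\theta}{\sin\bar\theta}
=\frac{\theta}{\sin\bar\theta}\cdot\frac{b-a}{\theta}+a\tan\frac{\bar\theta}2 .
\end{equation}
The first expression gives $\E h^2=1$ and $\E\,ah=0$. In the second, $\theta/\sin\bar\theta$ is continuous on $(0,\pi]$ and tends to $1$ at zero, so it is bounded. Since $\varphi$ is $1$-Lipschitz and differentiable away from zero, \eqref{eq:ab} yields
\begin{equation}
\label{eq:dominated}
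|a|,|b|,|h|\le C\sqrt{g^2+w^2},\qquad
(a,b,h)\xrightarrow[\theta\to0]{}\sqrt2\,\mathbf 1_{\{g>0\}}\,(g,g,w)\quad\text{a.s.}
\end{equation}
Let $\vh=(h_i)$ be formed from $\va,\vb$ in the same way, and put
\begin{equation}
\Delta=\frac1n\sum_{i=1}^n\left(a_i^2-1,\ b_i^2-1,\ h_i^2-1,\ a_ih_i\right),\qquad G=\{|\Delta|\le\tfrac14\}.
\end{equation}
The summands are iid and centered, with fourth moments bounded uniformly in $\theta$ by \eqref{eq:dominated}. Hence $\E|\Delta|^4=O(n^{-2})$, and so $\E|\Delta|^3=O(n^{-3/2})$ and $\bP(G^c)=O(n^{-2})$.

Because $\vb=\va\cos\bar\theta+\vh\sin\bar\theta$, the Gram determinant of $(\va,\vb)$ is $\sin^2\bar\theta$ times that of $(\va,\vh)$. On $G$ the vectors $\va,\vb$ are nonzero, and
\begin{equation}
\frac{\sin^2\theta'}{\sin^2\bar\theta}
=\frac{|\va|^2|\vh|^2-\langle\va,\vh\rangle^2}{|\va|^2|\vb|^2}
=\frac{1+\Delta_3-\Delta_4^2/(1+\Delta_1)}{1+\Delta_2}\ \ge\ \frac12 .
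\end{equation}
Define $\xi$ on $G$ by setting this ratio equal to $e^{-2\xi}$, and let $\xi=0$ off $G$. As $\langle\va,\vb\rangle\ge0$, this proves \eqref{eq:factor}. Expanding the logarithm gives $|\xi|\le C|\Delta|$ and
\begin{equation}
\xi=\frac{\Delta_2-\Delta_3}2+\frac{\Delta_3^2-\Delta_2^2+2\Delta_4^2}4+O(|\Delta|^3),\qquad
\xi^2=\frac{(\Delta_2-\Delta_3)^2}4+O(|\Delta|^3).
\end{equation}
These estimates also hold off $G$, where $|\Delta|>\frac14$ makes every term $O(|\Delta|^3)$. Taking expectations proves \eqref{eq:moments} with
\begin{equation}
\mu(\theta)=\tfrac14\,\E\left(h^4-b^4+2a^2h^2\right),\qquad v(\theta)=\tfrac14\,\E\left(b^2-h^2\right)^2 .
\end{equation}
Both are bounded by \eqref{eq:dominated}. By dominated convergence, their limits at zero are $\frac12\E(w^4-g^4+2g^2w^2)=1$ and $\frac12\E(g^2-w^2)^2=2$.
\end{proof}

Now modify the chain so that it moves from $\theta$ to $\theta'$ on $G$, and to $\bar\theta$ off $G$. When driven by the same Gaussians, the original and modified chains agree for the first $Tn$ layers with probability $1-O(T/n)$. They therefore have the same weak limits, and \emph{from here on $(\theta_\ell)$ denotes the modified chain}.

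Let $\xi_\ell$ be the variable $\xi$ for the step from $\ell$ to $\ell+1$, and let $S_\ell=\sum_{k<\ell}\xi_k$. Every step now satisfies $\theta_{\ell+1}\in(0,\frac\pi2]$ and $\sin\theta_{\ell+1}=e^{-\xi_\ell}\sin\bar\theta_\ell$. With $m_0=1/\sin\bar\theta_0$ and $m_\ell=m(\theta_\ell)$ for $\ell\ge1$, this reads
\begin{equation}
\frac1{\sin\theta_1}=e^{\xi_0}m_0,\qquad
\frac1{\sin\theta_{\ell+1}}=e^{\xi_\ell}\left(\frac1{\sin\theta_\ell}+m_\ell\right)\quad(\ell\ge1).
\end{equation}
By induction,
\begin{equation}
\label{eq:exact}
\frac1{\sin\theta_\ell}=\sum_{k=0}^{\ell-1}m_k\,e^{S_\ell-S_k},\qquad\ell\ge1 .
\end{equation}

\section{An Explicit Limit for the Rescaled Correlation}
\label{sec:sde}

Divided by $n$, the right side of \eqref{eq:exact} is a Riemann sum. To find the limits of $m_k$ and $S$, we need to know that most angles are small. The same formula tells us this: it has $\ell$ positive terms, each of order one as long as $S$ stays bounded.

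\subsection{Full Derivation}

Let $B$ be a standard Brownian motion, and define
\begin{equation}
\label{eq:Q}
X_t=t-\sqrt2\,B_t,\qquad I_t=\int_0^te^{X_t-X_s}\,ds,\qquad Q_t=\frac{9\pi^2t^2}{2I_t^2}\quad(t>0).
\end{equation}

\begin{theorem}[Rescaled Correlation]
\label{thm:main}
Let $\rho_0\in[-1,1)$ and $q_\ell=\ell^2(1-\rho_\ell)$. For every $t_0>0$, as $n\to\infty$, the process $(q_{\lfloor tn\rfloor})_{t\ge t_0}$ converges weakly to $(Q_t)_{t\ge t_0}$ in the Skorohod topology. On $t>0$, the process $r_t=\log Q_t$ solves \eqref{eq:log}. Equivalently, $Q$ solves \eqref{eq:printed} in the Stratonovich sense, which is the It\^o equation
\begin{equation}
\label{eq:ito}
dQ_t=2Q_t\left(\frac{1-\frac{\sqrt2}{3\pi}Q_t^{1/2}}{t}+1\right)dt+2\sqrt2\,Q_t\,dB_t .
\end{equation}
\end{theorem}

\begin{remark}[The sign]
\label{rm:sign}
The theorem is false with \eqref{eq:printed} read as an It\^o equation. Indeed, the path functional
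\[
\log\frac{Q_t}{Q_{t_0}}-\int_{t_0}^t\frac2s\Big(1-\frac{\sqrt2}{3\pi}Q_s^{1/2}\Big)\,ds
\]
has mean $-2(t-t_0)$ by \eqref{eq:log}, whereas a positive It\^o solution of \eqref{eq:printed} would give $-6(t-t_0)$. The cause is a slip between two consecutive displays in the proof of \citet{li2024differential}: the term $-\frac{\ell^2}n\cdot(-2)(1-\rho_\ell)=2q_\ell/n$ is carried forward as $-2q_\ell/n$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T>t_0$ be arbitrary. Let $\cF_\ell$ be generated by the Gaussians used in the first $\ell$ steps. Write $S_\ell=A_\ell+M_\ell$, where $A_\ell=\sum_{k<\ell}\E[\xi_k\mid\cF_k]$ and $M$ is a martingale. Given $\cF_k$, the moments of $\xi_k$ are those in \eqref{eq:moments} with $\theta=\theta_k$.

\emph{Step 1: the angles are small.}
By \eqref{eq:moments} and Doob's inequality, $\max_{\ell\le Tn}|A_\ell|\le CT$ and $\E\max_{\ell\le Tn}M_\ell^2\le CT$. So the sequence $R_n=\max_{k,\ell\le Tn}e^{S_\ell-S_k}$ is tight. Each term of \eqref{eq:exact} is at least $1/(CR_n)$, whence
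\begin{equation}
\label{eq:small}
\theta_\ell\le\frac\pi2\sin\theta_\ell\le\frac{CR_n}{\ell},\qquad1\le\ell\le Tn .
\end{equation}
Put $\delta_k=|\mu(\theta_k)-1|+|v(\theta_k)-2|+|3\pi m_k-1|$, and fix $K$. On the event $\{R_n\le K\}$, the bound \eqref{eq:small} and the two lemmas give $\delta_k\le\varepsilon_k$ for all $k\le Tn$, where $\varepsilon_k\to0$ is a deterministic sequence depending only on $K$ and $\theta_0$. Since $R_n$ is tight,
\begin{equation}
\label{eq:average}
\frac1n\sum_{k\le Tn}\delta_k\longrightarrow0\quad\text{in probability.}
\end{equation}

\emph{Step 2: the noise converges.}
By \eqref{eq:moments} and \eqref{eq:average}, uniformly for $t\le T$ and in probability,
\[
A_{\lfloor tn\rfloor}\to t,\qquad\sum_{k<\lfloor tn\rfloor}\Var(\xi_k\mid\cF_k)\to2t .
\]
Also $\sum_{k\le Tn}\E(M_{k+1}-M_k)^4\le16\sum_{k\le Tn}\E\,\xi_k^4\to0$. By Theorem~\ref{thm:clt} and the symmetry of Brownian motion, $X^n_t:=S_{\lfloor tn\rfloor}$ converges weakly to $X$ on $[0,\infty)$.

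\emph{Step 3: the sum converges.}
Let $I^n_t=\int_0^te^{X^n_t-X^n_s}\,ds$. The map taking $X^n$ to $I^n$ is continuous under locally uniform convergence, and $X$ has continuous paths, so $I^n\Rightarrow I$. By \eqref{eq:exact} and \eqref{eq:average},
\begin{equation}
\sup_{1/n\le t\le T}\left|\frac{3\pi}{n\sin\theta_{\lfloor tn\rfloor}}-I^n_t\right|
\le\frac{R_n}n\sum_{k\le Tn}\delta_k+\frac1n\longrightarrow0\quad\text{in probability.}
\end{equation}
As $I$ is continuous and positive on $[t_0,\infty)$, we get $n\sin\theta_{\lfloor tn\rfloor}\Rightarrow3\pi/I_t$ as processes on that interval. Finally,
\[
q_\ell=\Big(\frac\ell n\Big)^2\,\frac{(n\sin\theta_\ell)^2}{1+\cos\theta_\ell},
\]
and by \eqref{eq:small}, $\cos\theta_{\lfloor tn\rfloor}\to1$ in probability, uniformly on $[t_0,T]$. This proves the convergence to $Q$.

\emph{Step 4: the equation.}
We have $\log I_t=X_t+\log\int_0^te^{-X_s}\,ds$, and the last term has ordinary derivative $1/I_t$. So \eqref{eq:Q} gives
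\[
dr_t=\Big(\frac2t-\frac2{I_t}-2\Big)dt+2\sqrt2\,dB_t,\qquad\frac1{I_t}=\frac{\sqrt2}{3\pi}\,\frac{e^{r_t/2}}t,
\]
which is \eqref{eq:log}. It\^o's formula $dQ_t=Q_t\circ dr_t=Q_t\,dr_t+4Q_t\,dt$ gives the other two forms.
\end{proof}

\citet{li2024differential} left open the initial condition and the convergence near $t=0$. The estimates above answer both questions. An initial stretch of layers has to be skipped, since $q_0=0$ for every $n$.

\begin{corollary}[Initial Condition]
\label{cor:zero}
The process $Q$ extends continuously to $t=0$ with $Q_0=9\pi^2/2$. For any integers $\ell_n\to\infty$ with $\ell_n/n\to0$, the process $(q_{\ell_n\vee\lfloor tn\rfloor})_{t\ge0}$ converges weakly to $(Q_t)_{t\ge0}$ in the Skorohod topology.
\end{corollary}

\begin{proof}
The process $J_t=\int_0^1e^{X_t-X_{ut}}\,du$ is continuous and positive on $[0,\infty)$, with $J_0=1$ and $Q_t=\frac{9\pi^2}2J_t^{-2}$. Define $J^n$ from $X^n$ in the same way, so that $J^n\Rightarrow J$ by Step 2. On $\{R_n\le K\}$, \eqref{eq:exact} and \eqref{eq:small} give
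\[
\left|\frac{3\pi}{\ell\sin\theta_\ell}-J^n_{\ell/n}\right|\le\frac K\ell\sum_{k<\ell}\varepsilon_k,\qquad\theta_\ell\le\frac{CK}\ell .
\]
Both bounds tend to zero uniformly for $\ell_n\le\ell\le Tn$. Since $(\ell_n\vee\lfloor tn\rfloor)/n\to t$ uniformly, the claim follows from $q_\ell=(\ell\sin\theta_\ell)^2/(1+\cos\theta_\ell)$.
\end{proof}

\section{Discussion}

\textbf{Comparison with the Original Derivation. }
\citet{li2024differential} start from the approximate correlation chain of \citet[Proposition B.8]{li2022neural}. They insert closed forms for $\E\,ab$, $\E\,a^2b^2$ and $\E\,a^3b$, expand the coefficients in half-integer powers of $1-\rho$ by computer algebra, and invoke a convergence theorem for Markov chains built on Feller generators. Of these ingredients we keep only $\E\,ab$. The finite-width constants come from $\E g^2=1$ and $\E g^4=3$, and the only process for which we need a limit theorem converges to Brownian motion with constant drift. No existence or uniqueness theory for SDEs enters.

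\medskip\noindent
\textbf{Errors at Small Angles. }
In this regime $1-\rho_\ell$ has order $n^{-2}$. An argument based on an additive update for $\rho_\ell$ with remainder $O(n^{-3/2})$ must therefore also show that the remainder shrinks with the angle. It must further show that $q_{\lfloor t_0n\rfloor}$ converges in law, so that the diffusion has a starting point. Neither needs separate work here: Lemma~\ref{lm:noise} controls the relative error at all angles, and \eqref{eq:exact} holds from the first layer.

\medskip\noindent
\textbf{From Polynomial to Exponential Collapse. }
The explicit limit links two earlier descriptions of deep ReLU networks. At $t=0$ it equals the infinite-width constant $9\pi^2/2$ of \citet{hayou2019impact}. As $t\to\infty$, the integral $\int_0^te^{-X_s}\,ds$ converges and $X_t/t\to1$, so $t^{-1}\log Q_t\to-2$ almost surely. This is the exponential rate predicted by \citet{jakub2024depth}. At no time does the limit depend on the input correlation $\rho_0<1$.

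\appendix

\section{Background on Martingale Convergence to Brownian Motion}
\label{app:clt}

We write $\Rightarrow$ for weak convergence of c\`adl\`ag processes in the Skorohod $J_1$ topology. Convergence to a continuous path in this topology is the same as locally uniform convergence. This justifies our use of the continuous mapping theorem, and lets us discard errors that tend to zero in probability uniformly on compact intervals.

Step 2 uses the following standard case of the martingale functional central limit theorem; see \citet[Chapter 7, Theorem 1.4]{ethier1986markov} or \citet[Theorem 2.1]{whitt2007proofs}.

\begin{theorem}[Martingale Central Limit Theorem]
\label{thm:clt}
For each $n$, let $(M^n_\ell,\cF^n_\ell)_{\ell\ge0}$ be a square-integrable martingale with $M^n_0=0$ and increments $D^n_k=M^n_{k+1}-M^n_k$. Suppose there is a constant $\sigma>0$ such that, for every $t>0$,
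\[
\sum_{k<\lfloor tn\rfloor}\E\big[(D^n_k)^2\mid\cF^n_k\big]\to\sigma^2t\quad\text{in probability},\qquad
\sum_{k<\lfloor tn\rfloor}\E\,(D^n_k)^4\to0 .
\]
Then $(M^n_{\lfloor tn\rfloor})_{t\ge0}\Rightarrow(\sigma B_t)_{t\ge0}$, where $B$ is a standard Brownian motion.
\end{theorem}

In place of the fourth moment condition, the cited versions ask that $\E\max_k(D^n_k)^2$ and $\E\max_k\E[(D^n_k)^2\mid\cF^n_k]$ tend to zero, the maxima being over $k<\lfloor tn\rfloor$. Both are at most $\big(\sum_k\E(D^n_k)^4\big)^{1/2}$ by Jensen's inequality.

\end{document}
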